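\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{\textbf{On elementary consistency proofs for\\ clustering network-valued data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of networks can be clustered by summarizing each network and applying a spectral method to the distances between the summaries. The main theorem of Mukherjee, Sarkar and Lin bounds the resulting eigenvector error when the summaries are graphon estimates. We give a short proof of this theorem that invokes no perturbation or low-rank approximation theorem. It rests on the fact that the two off-diagonal blocks of an orthogonal matrix have the same Frobenius norm. The hypotheses are unchanged, and the constant improves from $64$ to $8$. For networks without node correspondence, we obtain the same authors' concentration theorem for graph moments by counting walks through an edge, in place of matrix convexity and Talagrand's inequality.
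\end{abstract}

\section{Introduction}
\label{sec:intro}
In many studies each observation is an entire network: one brain network per subject, say, or one collaboration network per year. Spectral methods for grouping the nodes of a single network are by now well understood \cite{rohe,leirinaldo}. Mukherjee, Sarkar and Lin \cite{msl} used such methods to group \emph{the networks themselves}, and gave an algorithm and a guarantee for each of two situations.

In the first situation the networks share a node set. Their algorithm NCGE estimates the link probabilities of each network and clusters the leading eigenvectors of the matrix of distances between the estimates. Their main theorem \cite[Theorem 4.1]{msl} says that accurate link probabilities give accurate eigenvectors. Its proof splits the spectrum by sign and applies a variant of the Davis--Kahan theorem to each part, and that variant rests in turn on the Hoffman--Wielandt inequality. How much of this is needed? We show that the spectral theorem and the singular value decomposition suffice. The argument never has to establish that the estimated eigenvalues are near the true ones, or that the estimated eigenvectors solve an optimization problem.

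In the second situation there is no node correspondence, and their algorithm NCLM compares traces of powers of the adjacency matrices. Concentration of these traces \cite[Theorem 4.3]{msl} is proved by writing each one as a sum or difference of convex Lipschitz functions. We point out that one edge has so little influence on a trace that the usual edge-exposure martingale already gives a better bound.

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:framework} fixes notation. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:examples} tests their constants on examples. Section~\ref{sec:disc} is a brief discussion. Complete proofs are in Appendix~\ref{sec:proofs}; the proof of the main theorem is Section~\ref{sec:proof-ncge}.

\section{Related work}
\label{sec:related}
We first describe existing routes to the main theorem, and then the sources of our own ingredients. The central task is to compare the eigenvectors of a symmetric matrix $D$ of rank $K$ with those of a perturbation $\hat D$, using only the smallest nonzero absolute eigenvalue $\gamma$ of $D$.

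The theorem of Davis and Kahan \cite{dk} involves a gap between eigenvalues of $D$ and eigenvalues of $\hat D$, so a further tool is normally brought in. Lei and Rinaldo \cite[Lemma 5.1]{leirinaldo} use Weyl's inequality. Yu, Wang and Samworth \cite[Theorem 2]{yws}, whose Frobenius bound is the one applied in \cite{msl}, use the Hoffman--Wielandt inequality. Later work on clustering networks by graphon distances \cite{svg} also goes through Davis--Kahan. The variational bound of Vu and Lei \cite[Corollary 4.1]{vulei} gives the constant of our Proposition~\ref{prop:blocks} for positive semidefinite matrices, but a nonzero distance matrix has trace zero and is indefinite.

The shortest earlier route we know is the Frobenius case of Luo, Han and Zhang \cite[Theorems 2 and 5]{lhz}. If $V$ is an orthonormal basis of the range of $D$, and $Q$ projects onto the complement of the $K$ leading eigenvectors of $\hat D$, it amounts to
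\[
\gamma\|QV\|_F\le\|QD\|_F\le\|Q\hat D\|_F+\|\hat D-D\|_F\le2\|\hat D-D\|_F .
\]
The work lies in the last step, which is the Eckart--Young--Mirsky theorem on best low-rank approximation. A standard proof of that theorem in Frobenius norm uses the row and column sums of the squared entries of an orthogonal matrix. We apply those sums directly to $\hat D-D$. This removes both the approximation theorem and the chain of inequalities around it, and replaces the factor $2$ by $\sqrt2$.

The ingredients are classical. Identity \eqref{eq:identity} below is the starting point of Hoffman and Wielandt \cite{hw}, and keeping one block of it is the familiar proof of the Frobenius Davis--Kahan bound. The equality \eqref{eq:balance} of the two blocks and the final choice of rotation are standard; see \cite[(2.6) and Proposition 2.2]{vulei} and \cite{yws}. Lutzeyer and Walden \cite{lw} use the larger of the two gaps between the spectra, and Rei\ss{} and Wahl \cite{rw} use both blocks to decompose the excess risk of PCA. Our simplification comes from noting that the two gaps always \emph{add up} to at least $\gamma$. For graph moments we use the method of bounded differences \cite{hoeffding,mcdiarmid}, which has long been applied to homomorphism densities (see, e.g., \cite{ls}).

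\section{The framework for clustering networks}
\label{sec:framework}
We keep the notation of \cite{msl}. A network on $n$ nodes has a symmetric adjacency matrix $A$ with zero diagonal. Its entries $A_{uv}$, $u<v$, are independent Bernoulli variables with means $P_{uv}$. If the link probability matrix $P$ is itself random, as in a mixture of graphons, we condition on it.

\subsection{Node correspondence present}
There are $T$ networks on the same nodes, with link probability matrices $P_1,\dots,P_T$ and arbitrary estimates $\hat P_1,\dots,\hat P_T$. Define symmetric $T\times T$ matrices by
\[
D_{ij}=\|P_i-P_j\|_F,\qquad \hat D_{ij}=\|\hat P_i-\hat P_j\|_F .
\]
Network Clustering based on Graphon Estimates (NCGE) is spectral clustering of $\hat D$. By $K$ \emph{leading eigenvectors} we mean orthonormal eigenvectors for the $K$ eigenvalues of largest absolute value, with ties broken in any way.

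\subsection{Node correspondence absent}
The graph moments are $m_k(A)=n^{-k}\trace(A^k)$. Since $m_1=0$, we take $k\ge2$. Network Clustering based on Log Moments (NCLM) uses the Euclidean distances between the vectors
\[
g_J(A)=(\log m_2(A),\dots,\log m_J(A)).
\]
Their population version is $\bar g_J=(\log\E m_2(A),\dots,\log\E m_J(A))$. We set $\log0=-\infty$.

\section{Theory}
\label{sec:theory}
This section states the results and relates them to those of \cite{msl}.

\subsection{Results on NCGE}
\begin{thm}\label{thm:main}
Let $D$ have rank $K\ge1$, and let $\gamma$ be the smallest absolute value of its $K$ nonzero eigenvalues. Let the columns of $V$ and $\hat V$ be $K$ leading eigenvectors of $D$ and $\hat D$, respectively. Then, for some orthogonal $K\times K$ matrix $\hat O$,
\[
\|\hat V\hat O-V\|_F^2\le\frac{8T}{\gamma^2}\sum_{i=1}^T\|\hat P_i-P_i\|_F^2 .
\]
\end{thm}
This is \cite[Theorem 4.1]{msl} with $8$ in place of $64$; our $\gamma$ is the quantity $\min\{\lambda_u,-\lambda_v\}$ of the proof given there. The statement is deterministic, and it requires neither small errors nor a spectral gap for $\hat D$. Taking expectations, or a union bound, gives the rates.

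\begin{cor}\label{cor:rates}
Suppose that $n^{-2}\|\hat P_i-P_i\|_F^2\le C_in^{-\alpha}(\log n)^\beta$ for every $i$, in expectation (respectively, with probability at least $1-\epsilon_i$). Then
\[
\|\hat V\hat O-V\|_F^2\le\frac{8(\max_iC_i)\,T^2n^{2-\alpha}(\log n)^\beta}{\gamma^2}
\]
in expectation (respectively, with probability at least $1-\sum_i\epsilon_i$).
\end{cor}
The bound on the number of misclustered networks deduced in \cite{msl} therefore also improves by a factor of eight.

\subsection{Results on NCLM}
\begin{thm}[Concentration of moments]\label{thm:moments}
Put $\psi_k(A)=\frac{n}{k\sqrt2}m_k(A)$. For every $P$, every $k\ge2$ and every $t\ge0$,
\[
\P(|\psi_k(A)-\E\psi_k(A)|\ge t)\le2e^{-2t^2}.
\]
\end{thm}
The bound in \cite[Theorem 4.3]{msl} is $4\exp(-(t-4\sqrt2)^2/16)$, where $t-4\sqrt2$ has to be read as its positive part. (Otherwise it fails at $t=0$ for $n=k=2$ and $P_{12}=1/2$, since $4e^{-2}<1$.) As $(t-4\sqrt2)_+^2/16\le2t^2$, Theorem~\ref{thm:moments} implies it for all $t\ge0$.

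\begin{cor}[Concentration of $g_J(A)$]\label{cor:features}
Let $2\le J\le n$, and suppose that $P_{uv}\ge c\rho$ for all $u\ne v$, where $c,\rho\in(0,1]$. Then, for $x>0$,
\[
\P\bigl(\|g_J(A)-\bar g_J\|\ge x\sqrt J\bigr)\le2Je^{-Cn^2\rho^{2J}},
\qquad C=\frac{(1-e^{-x})^2(c/e)^{2J}}{J^2}.
\]
\end{cor}
For fixed $J$, the choice $x=\delta J\log(1/\rho)=\Omega(1)$ gives the tail bound of \cite[Theorem 4.4]{msl}. We do not claim that $C$ is uniform in $J$, and we do not revisit the estimate of $\|\bar g_J\|$ stated there.

\section{Examples}
\label{sec:examples}
Two examples show that the short argument loses little. Neither is used in the proofs.

\subsection{General symmetric matrices}
As in a similar example of \cite{yws}, take $D=\diag(\gamma,0)$ and $\hat D=\diag(\gamma/2,\gamma/2+\epsilon)$. The leading eigenvectors are orthogonal, so $\|\hat V\hat O-V\|_F^2=2$, while $\|\hat D-D\|_F^2/\gamma^2\to1/2$ as $\epsilon\downarrow0$. Thus the constant $4$ in Proposition~\ref{prop:blocks} is optimal.

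\subsection{Four networks in two clusters}
Let $n\ge3$, let $P_0$ have off-diagonal entries $1/2$, and let $X,Y$ be symmetric matrices with zero diagonal, orthonormal in the Frobenius inner product. Index four networks by $(x,y)\in\{\pm1\}^2$, and for small $h'>h>0$ put
\[
P_{(x,y)}=P_0+hxX,\qquad \hat P_{(x,y)}=P_0+\tfrac12(hxX+h'yY).
\]
The functions $1,x,y,xy$ are eigenvectors of both distance matrices. For $D$ the eigenvalues are $4h,-4h,0,0$. For $\hat D$, with $r=\sqrt{h^2+h'^2}$, they are
\[
h+h'+r,\qquad h'-h-r,\qquad h-h'-r,\qquad r-h-h'.
\]
So $V$ spans $\{1,x\}$ and $\hat V$ spans $\{1,y\}$, whence $\|\hat V\hat O-V\|_F^2\ge2$ for every orthogonal $\hat O$. On the other hand, $T\gamma^{-2}\sum_i\|\hat P_i-P_i\|_F^2=r^2/(4h^2)\to1/2$ as $h'\downarrow h$. The constant $8$ in Theorem~\ref{thm:main} therefore cannot be lowered below $4$.

\section{Discussion}
\label{sec:disc}
Both guarantees come down to counting. For NCGE, the weight that the true leading eigenvectors put on the estimated trailing ones equals the weight that the estimated leading eigenvectors put on the kernel of $D$. Wherever the estimated eigenvalues lie, at least one of these two weights is controlled by $\|\hat D-D\|_F^2/\gamma^2$. For NCLM, a given edge lies on at most a fraction $2k/n^2$ of the possible closed $k$-walks. The first argument applies unchanged to network summaries in any Hilbert space. We have not determined the best constant in Theorem~\ref{thm:main}, which lies between $4$ and $8$.

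\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{NCGE}
\label{sec:proof-ncge}
\begin{prop}[Two blocks]\label{prop:blocks}
Let $D,\hat D$ be any real symmetric $T\times T$ matrices, with $D$ of rank $K\ge1$, and define $\gamma,V,\hat V$ as in Theorem~\ref{thm:main}. Then, for some orthogonal $\hat O$,
\[
\|\hat V\hat O-V\|_F^2\le\frac4{\gamma^2}\|\hat D-D\|_F^2 .
\]
\end{prop}

\begin{proof}
Complete $V$ and $\hat V$ to orthogonal matrices $U$ and $\hat U$ of eigenvectors, with eigenvalues $\lambda_i$ and $\hat\lambda_j$, and put $W=U^\top\hat U$. The $(i,j)$ entry of $U^\top(D-\hat D)\hat U$ is $(\lambda_i-\hat\lambda_j)W_{ij}$, so
\begin{equation}\label{eq:identity}
\|\hat D-D\|_F^2=\sum_{i,j}(\lambda_i-\hat\lambda_j)^2W_{ij}^2 .
\end{equation}
The first $K$ rows and the first $K$ columns of $W$ are unit vectors, and they meet in the block $M=V^\top\hat V$. Hence
\begin{equation}\label{eq:balance}
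\sum_{i\le K<j}W_{ij}^2=\sum_{j\le K<i}W_{ij}^2=K-\|M\|_F^2=:s .
\end{equation}
Let $b=\min_{j\le K}|\hat\lambda_j|$ and $a=\max\{\gamma-b,0\}$, so that $a+b\ge\gamma$. For $i\le K<j$ we have $|\lambda_i|\ge\gamma$ and $|\hat\lambda_j|\le b$, so $|\lambda_i-\hat\lambda_j|\ge a$. For $j\le K<i$ we have $\lambda_i=0$, so $|\lambda_i-\hat\lambda_j|\ge b$. Keeping only these two blocks in \eqref{eq:identity} gives
\[
\|\hat D-D\|_F^2\ge(a^2+b^2)s\ge\gamma^2s/2 .
\]
Finally, take a singular value decomposition $M=L\Sigma R^\top$ and set $\hat O=RL^\top$. The singular values lie in $[0,1]$, because $M$ is a block of an orthogonal matrix. Therefore
\[
\|\hat V\hat O-V\|_F^2=2K-2\trace\Sigma\le2K-2\trace(\Sigma^2)=2s\le\frac4{\gamma^2}\|\hat D-D\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta_i=\hat P_i-P_i$. The triangle inequality gives $|\hat D_{ij}-D_{ij}|\le\|\Delta_i-\Delta_j\|_F$, so
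\[
\|\hat D-D\|_F^2\le\sum_{i,j}\|\Delta_i-\Delta_j\|_F^2
=2T\sum_i\|\Delta_i\|_F^2-2\Bigl\|\sum_i\Delta_i\Bigr\|_F^2 .
\]
Drop the last term and apply Proposition~\ref{prop:blocks}.
\end{proof}

\subsection{NCLM}
\begin{prop}[Influence of an edge]\label{prop:edge}
Adding or deleting one edge changes $\psi_k(A)$ by at most $\sqrt2/n$.
\end{prop}

\begin{proof}
The trace of $A^k$ counts closed walks $(v_1,\dots,v_k,v_1)$. A walk through a given edge is specified by a step at which it crosses the edge, the direction of that crossing, and the other $k-2$ nodes. There are thus at most $2kn^{k-2}$ such walks. Each contributes $n^{1-k}/(k\sqrt2)$ to $\psi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
What remains is the bounded differences argument \cite{mcdiarmid}, which we include for completeness. List the edge indicators as $X_1,\dots,X_N$, where $N=\binom n2$, and let $Y_l=\E[\psi_k\mid X_1,\dots,X_l]$. By independence,
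\[
Y_l-Y_{l-1}=B_l\,(X_l-\E X_l),
\]
where $B_l$ is the change in $\psi_k$ on switching $X_l$ from $0$ to $1$, averaged over $X_{l+1},\dots,X_N$. It depends only on $X_1,\dots,X_{l-1}$, and $B_l^2\le2/n^2\le1/N$ by Proposition~\ref{prop:edge}.

The function $y\mapsto\log\E e^{y(X_l-\E X_l)}$ and its derivative vanish at $0$. Its second derivative is the variance of a tilted Bernoulli variable, hence at most $1/4$. So the function is at most $y^2/8$, and
\[
\E\bigl[e^{\theta(Y_l-Y_{l-1})}\mid X_1,\dots,X_{l-1}\bigr]\le e^{\theta^2/(8N)}
\]
for all real $\theta$. Iterating gives $\E e^{\theta(\psi_k-\E\psi_k)}\le e^{\theta^2/8}$. Markov's inequality with $\theta=\pm4t$ bounds each tail by $e^{-2t^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
Let $\mu_k=\E m_k(A)$ for $2\le k\le J$. Counting only walks with $k$ distinct nodes, and using $n\ge k$, we get
\[
\mu_k\ge(c\rho)^k\prod_{l=0}^{k-1}\Bigl(1-\frac ln\Bigr)\ge(c\rho)^k\frac{k!}{k^k}\ge(c\rho/e)^J .
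\]
If $\|g_J(A)-\bar g_J\|\ge x\sqrt J$, then $|\log m_k(A)-\log\mu_k|\ge x$ for some $k$, and hence $|m_k(A)-\mu_k|\ge(1-e^{-x})\mu_k$. By Theorem~\ref{thm:moments}, for each $k$ this has probability at most
\[
2\exp\bigl(-n^2(1-e^{-x})^2\mu_k^2/k^2\bigr)\le2e^{-Cn^2\rho^{2J}} .
\]
Summing over $k$ finishes the proof.
\end{proof}

\end{document}
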